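\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cO}{\mathcal O}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\hG}{\widehat G}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Self-regularization and structural adaptation of the\\
Gaussian mixture NPMLE via Stein's identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han, Shen and Wu proved that the nonparametric maximum likelihood estimator
(NPMLE) of a Gaussian mixture with means in a $d$-dimensional cube has
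$O((\frac{\log n}{\log\log n})^d)$ atoms with high probability, and
$O_{\Prob}(1)$ atoms when the true mixture is finite. We give a short,
self-contained proof of both theorems. It applies to every compact parameter
set and gives smaller failure probabilities.

We regard the maximized log-likelihood ratio as a function of the data and
estimate its second derivative in $d$ explicit directions. A large support
forces one of these second derivatives to be large, while Stein's identity shows
that their expectations are small. The argument needs no complex analysis,
counting of critical points, small-ball estimates, covering numbers or
previously known convergence rates.
\end{abstract}

\section{Introduction}

Let $\varphi$ be the standard normal density on $\R^d$, and let $\cP(K)$ be the
set of probability measures on $K\subseteq\R^d$. A mixing distribution
$G\in\cP(K)$ defines the density $p_G(x)=\int\varphi(x-\theta)\,dG(\theta)$.
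The NPMLE of Kiefer and Wolfowitz \cite{KW56} fits such a density to a sample
$X_1,\dots,X_n$ by choosing
\begin{equation}\label{eq:npmle}
 \hG\in\operatorname*{arg\,max}_{G\in\cP(K)}\sum_{i=1}^n\log p_G(X_i).
\end{equation}

One may ask how accurate $p_{\hG}$ is and how many components it has. For
accuracy, nearly parametric Hellinger rates are known in every dimension
\cite{SG20}, and the rate is exactly parametric for finite mixtures when $K$ is
compact \cite{ZV26}. For the number of components, convex geometry provides a
maximizer with at most $n$ atoms \cite{Lin83}. Polyanskiy and Wu \cite{PW20}
found that in one dimension the typical number is only $O(\log n)$ under a
subgaussian prior, and named this effect self-regularization. For a cube $K$ of
any dimension, Han, Shen and Wu \cite{HSW26} established two properties:
\begin{enumerate}
\item \emph{Self-regularization.} For every true prior on $K$, the support size
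is $O_{\Prob}(L_n^d)$, where $L_n=\log n/\log\log n$. This order is optimal.
\item \emph{Structural adaptation.} For a finitely supported true prior, the
support size is $O_{\Prob}(1)$.
\end{enumerate}
This paper derives both properties, in a somewhat stronger form, from one
elementary estimate.

\subsection{Model and main theorems}

Fix $d\ge1$, $M\ge1$ and a nonempty compact set $K\subseteq[-M,M]^d$. The sample
is iid from $p_\star=p_{G_\star}$ with $G_\star\in\cP(K)$. Maximizers in
\eqref{eq:npmle} exist by weak compactness. We assume neither uniqueness nor
discreteness, and put\footnote{The pairs (sample, maximizer) form a closed subset
of $\R^{nd}\times\cP(K)$, and $\{G:|\supp G|>k\}$ is open. Hence $\{N_n>k\}$ is
the projection of a $\sigma$-compact set, and is measurable.}
\[
 N_n=\sup\{|\supp\hG|:\hG\text{ is a maximizer in \eqref{eq:npmle}}\}.
\]

\begin{theorem}[Self-regularization]\label{thm:general}
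For each fixed $b\in(1,2]$, as $n\to\infty$,
\[
 \sup_{G_\star\in\cP(K)}\Prob_{G_\star}\big(N_n>b^dL_n^d\big)
 \le n^{-(b-1)/2+o(1)}.
\]
\end{theorem}

Theorem 1.1 of \cite{HSW26} treats the cube. It bounds the probability of having
more than $B^{2d}L_n^d$ atoms by $Ce^{-cB\sqrt{L_n}}+n^{-c}$, uniformly in
$G_\star$, for fixed $B\ge B_0$ and large $n$. Taking $b=2$ gives this statement
with $B_0=\sqrt2$ and $c=1/3$, and without the first term.

Write $\cP_s(K)$ for the set of $G\in\cP(K)$ with $|\supp G|\le s$.

\begin{theorem}[Structural adaptation]\label{thm:finite}
There is $C=C(M,d)$ such that, for all positive integers $s,m,n$,
\[
 \sup_{G_\star\in\cP_s(K)}\Prob_{G_\star}\big(N_n>m^d\big)
 \le\Big(\frac{Cs^2}{m}\Big)^{m/4}+\frac{C^m}{\sqrt n}.
\]
In particular, for fixed $s$, $N_n=O_{\Prob}(1)$ as $n\to\infty$, uniformly over
$G_\star\in\cP_s(K)$.
\end{theorem}

For a cube and a fixed $G_\star$, the last assertion is Theorem 1.2 of
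\cite{HSW26}.

\subsection{Prior and related work}

Both \cite{PW20} and \cite{HSW26} count the critical points of the function that
appears in the first-order (KKT) optimality condition. In \cite{HSW26} the count
comes from the multivariate theorems of Rouch\'e and B\'ezout, which require a
lower bound for a gradient on a whole complex sphere. That bound combines a
contour shift, Esseen's inequality, a Sobolev embedding, several nets, and the
rates of \cite{SG20,ZV26}. The count is then repeated on each face of the cube.
None of these steps occurs below. We do retain two ideas from \cite{HSW26}: the
estimation error is nearly a Hermite polynomial of low degree, and the two
theorems correspond to an absolute and a relative bound on the remainder.

The work closest to our method is that of Jiang \cite{Jia26}, on a likelihood
with auxiliary Gamma weights. Lemma 1 there shows that moving mass among the
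fitted atoms creates curvature of the optimal value as a function of the weights.
Our Lemma~\ref{lem:lower} applies the same principle to the observations. Jiang
concludes with the area formula and obtains a support bound for the reweighted
estimator, but not for \eqref{eq:npmle}.

Wang \cite{Wan26} proves almost sure uniqueness by differentiating the optimal
value with respect to the observations, and \eqref{eq:envelope} below is taken
from that argument. Wang also multiplies a signed measure on the fitted support
by a coordinate function. Lemma~\ref{lem:perturb} uses this operation
quantitatively.

The use of Stein's identity \cite{Ste81} to control the dimension of a fitted
face is familiar from shape-restricted regression \cite{MW00}. Finally,
Lemma~\ref{lem:comparison} is a variant of the moment comparison in
\cite[Lemma 6.3]{ZV26}; see \cite{WY20} for earlier results of this kind. We
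include proofs of all the versions we need.

\paragraph{Notations}
Constants $C$ depend only on $(M,d)$ and may change between occurrences. The
coordinate vectors are $e_1,\dots,e_d$. For a finite signed measure $\nu$ on $K$,
let
\[
 r_\nu(x)=\int e^{\theta\cdot x-\|\theta\|^2/2}\,d\nu(\theta),
 \qquad r_\star=r_{G_\star},
\]
so that $p_G=\varphi r_G$. The Hermite polynomials are defined by
$e^{z\cdot x-\|z\|^2/2}=\sum_\alpha H_\alpha(x)z^\alpha/\alpha!$, with
$\alpha\in\mathbb Z_+^d$. We realize the observations as
\[
 X_i=\Theta_i+(Z_i+Z_i')/\sqrt2,
\]
where $\Theta_i\sim G_\star$ and $Z_i,Z_i'\sim N(0,I_d)$ are all independent.
Bold letters, such as $\bX$ and $\bZ'$, denote the stacked vectors in $\R^{nd}$.
For a function of one triple $(\Theta,Z,Z')$, we write $\E_n$ for its sample
average and $\E_\star$ for its population average. Inside these averages,
functions on $\R^d$ are evaluated at $X$, and measures such as $\hG$ are held
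fixed. The symbol $\E$ is expectation over the whole sample.

\paragraph{Organization of the paper}
Section~\ref{sec:curvature} gives two general bounds on the curvature of the
maximized likelihood. Section~\ref{sec:outline} states the main estimate and
outlines its proof, and Section~\ref{sec:discussion} comments on its scope.
Sections~\ref{sec:perturb}--\ref{sec:direction} supply the three ingredients,
which Section~\ref{sec:proofs} combines.

\section{Maximized likelihood and its curvature}\label{sec:curvature}

For $x=(x_1,\dots,x_n)$ and $v$ in $\R^{nd}$, define
\begin{gather*}
 \ell(x,G)=\sum_{i=1}^n\log\frac{r_G(x_i)}{r_\star(x_i)},\qquad
 T(x)=\max_{G\in\cP(K)}\ell(x,G),\\
 Q(x,v)=\liminf_{t\downarrow0}\frac{T(x+tv)+T(x-tv)-2T(x)}{t^2}.
\end{gather*}
The maximizers of $\ell(\bX,\cdot)$ are exactly the NPMLEs. The gradient and
Hessian of $\log r_G$ are the mean and covariance of a posterior distribution on
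$K$. The functions $\ell(\cdot,G)$ are therefore uniformly Lipschitz, with
Hessians at least $-dM^2I$. Hence $T$ is Lipschitz, $T(x)+dM^2\|x\|^2/2$ is
convex, and the quotients defining $Q$ are at least $-dM^2\|v\|^2$.

By Rademacher's theorem, $T$ is differentiable at almost every $x$. If $\hG$ is
any maximizer at such a point, then $T-\ell(\cdot,\hG)$ has a minimum there, so
\begin{equation}\label{eq:envelope}
 \nabla T(x)=\nabla_x\ell(x,\hG).
\end{equation}

\begin{lemma}\label{lem:stein}
Let $v\in\R^{nd}$ be a square-integrable function of $(\Theta_i,Z_i)_{i\le n}$.
Then
\[
 \E\,Q(\bX,v)\le\sqrt2\,\E\big[(v\cdot\bZ')\,(v\cdot\nabla T(\bX))\big].
\]
\end{lemma}

\begin{proof}
Condition on $(\Theta_i,Z_i)_{i\le n}$, so that $v$ is fixed, and let
$g(t)=\E\,T(\bX+tv)$. Dominated convergence and a shift of $\bZ'$ give
\[
 g'(t)=\E[v\cdot\nabla T(\bX+tv)]
 =\E\big[(v\cdot\nabla T(\bX))\,e^{\sqrt2\,t\,v\cdot\bZ'-t^2\|v\|^2}\big].
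\]
Thus $g''(0)$ is the conditional version of the right-hand side of the lemma.
The quotients defining $Q$ are bounded below, so Fatou's lemma gives
$\E\,Q(\bX,v)\le g''(0)$. Now average over $(\Theta_i,Z_i)_{i\le n}$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $v=n^{-1/2}(V_1e_j,\dots,V_ne_j)$ with $V_i\in\R$. Let $\hG$ be an NPMLE, and
let $d\nu=f\,d\hG$ with $f$ bounded on $K$ and $\nu(K)=0$. Then
\begin{equation}\label{eq:lower}
 Q(\bX,v)\ge
 \E_n\Big[V^2\,\partial_j^2\log\frac{r_{\hG}}{r_\star}\Big]
 +2\,\E_n\Big[V\,\partial_j\frac{r_\nu}{r_{\hG}}\Big]
 -\E_n\Big[\Big(\frac{r_\nu}{r_{\hG}}\Big)^2\Big].
\end{equation}
\end{lemma}

\begin{proof}
For small $t$ of either sign, $\hG+t\nu/\sqrt n$ belongs to $\cP(K)$. Using it as
a competitor and writing $u=r_\nu/r_{\hG}$, we get
\[
 T(\bX+tv)\ge\ell(\bX+tv,\hG)
 +\sum_{i=1}^n\log\Big(1+\frac t{\sqrt n}\,
   u\Big(X_i+\frac t{\sqrt n}V_ie_j\Big)\Big),
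\]
with equality at $t=0$. So $Q(\bX,v)$ is at least the second derivative of the
right-hand side at $t=0$, which is the expression in \eqref{eq:lower}.
\end{proof}

\subsection{Heuristics from Gaussian projection}

The following analogy is only motivation. Let $\widehat y$ be the projection of
$Y\sim N(y,I)$ onto a polytope, and let $P$ be the orthogonal projector onto the
directions of the smallest face containing $\widehat y$. Then $P$ is almost surely
the Jacobian of $Y\mapsto\widehat y$. For a unit vector $v$, Stein's identity
gives
\[
 \E\|Pv\|^2=\E[(v\cdot(Y-y))\,(v\cdot\widehat y)].
\]
The right-hand side is at most the width of the polytope in direction $v$. The
fitted face is therefore nearly orthogonal to any very thin direction.

In the mixture model, the coefficient of $r_G$ on the normalized Hermite
polynomial $H_{me_j}/\sqrt{m!}$ has absolute value at most $M^m/\sqrt{m!}$. This
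gives $d$ directions of superexponentially small width. We will see that a face
spanned by more than $m^d$ atoms has correlation at least $C^{-m}$ with one of
them.

\section{Proof outline}\label{sec:outline}

Fix an integer $m\ge4M^2$ and set $\rho=\sqrt m$, so that $\rho\ge2M$. For a
finite signed measure $\nu$ on $K$, define the scaled moments and the norm
\[
 \mu_\alpha(\nu)=\int(\theta/\rho)^\alpha\,d\nu(\theta),\qquad
 \|\nu\|_\rho=\max_{\alpha\in\mathbb Z_+^d}|\mu_\alpha(\nu)|.
\]
The maximum is attained, since $\mu_\alpha(\nu)\to0$ as $|\alpha|\to\infty$. It
is positive for $\nu\ne0$, by the Weierstrass approximation theorem. For
$G\in\cP(K)$,
\begin{equation}\label{eq:prob-moments}
 |\mu_\alpha(G)|\le(M/\rho)^{|\alpha|},\qquad\|G\|_\rho=1.
\end{equation}
Both theorems follow from the next estimate, in which $\kappa$ measures how thin
the model is in degrees $m$ and above.

\begin{proposition}\label{prop:main}
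Let $n\ge1$, $G_\star\in\cP(K)$ and $\kappa\ge(M/\rho)^m$. Suppose that
\begin{equation}\label{eq:thin}
 |\mu_\alpha(G-G_\star)|\le\kappa\big(\|G-G_\star\|_\rho+n^{-1/2}\big)
 \qquad\text{for all }G\in\cP(K)\text{ and }|\alpha|\ge m.
\end{equation}
Then, with $\eps=\kappa+n^{-1/2}$,
\[
 \Prob(N_n>m^d)\le C^m\eps.
\]
\end{proposition}

The conclusion is trivial for $\kappa>1/2$. Until the proposition is proved, we
assume its hypotheses and $\kappa\le1/2$. There are three ingredients, described
here up to factors $C^m$.
\begin{enumerate}
\item[(i)] If $\hG$ has more than $m^d$ support points, it admits a perturbation
$\nu$ of bounded norm with $\mu_{me_j}(\nu)\ge1$ for some $j$
(Section~\ref{sec:perturb}).
\item[(ii)] The error $\|\hG-G_\star\|_\rho$ is of order at most $n^{-1/2}$
(Section~\ref{sec:rate}).
\item[(iii)] For each $j$ there is a variable $V$ for which
$\E_n[V\partial_j(r_\nu/r_G)]\approx\mu_{me_j}(\nu)$, for all $\nu$ and all $G$
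near $G_\star$ (Section~\ref{sec:direction}).
\end{enumerate}
By (ii), (iii) and \eqref{eq:thin}, the upper bound of Lemma~\ref{lem:stein} is
at most $C^m\eps$. By (i)--(iii), a large support makes the lower bound of
Lemma~\ref{lem:lower} at least $C^{-m}$ for some $j$, up to an error of the same
order.

\paragraph{Error terms}
Factors $C^m$ are harmless, so we absorb them into the notation. For
deterministic $a>0$, write $Y=\cO(a)$ if $|Y|\le a\xi$ for a random variable
$\xi\ge0$ such that
\[
 \E\,\xi^p\le C_p^{\,m}\quad\text{for every }p\ge1,
\]
where $C_p$ depends only on $(p,M,d)$. \emph{When $Y$ depends on $G$, on $\nu$ or
on the choice of the maximizer $\hG$, one $\xi$ must serve for all of them.} We
may therefore substitute data-dependent measures into such bounds. Two rules will
be used.
\begin{enumerate}
\item[(R1)] $\cO(a)\cO(a')=\cO(aa')$, by the Cauchy--Schwarz inequality. Also
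$\sum_k\cO(a_k)=\cO(\sum_ka_k)$ when the terms share the constants $C_p$, by
Minkowski's inequality.
\item[(R2)] If $Y=\cO(a)$ is a fixed function of one triple $(\Theta,Z,Z')$, then
$\E_nY=\cO(a)$ and $(\E_n-\E_\star)Y=\cO(an^{-1/2})$. The second claim is the
Marcinkiewicz--Zygmund inequality: for centered iid $Y_i$ and $p\ge2$,
$\E|n^{-1/2}\sum_{i\le n}Y_i|^p\le c_p\E|Y_1|^p$, with $c_p$ depending only on
$p$.
\end{enumerate}

\section{Discussion}\label{sec:discussion}

\paragraph{Scope of the argument.}
We change the weights of $\hG$ and never move its atoms. This is why the shape of
$K$ is irrelevant and boundary atoms need no separate treatment. Since
$C^m=n^{o(1)}$ for $m$ of order $L_n$, the threshold in
Theorem~\ref{thm:general} does not depend on $K$ either. The method of
\cite{HSW26} does give information that ours does not: it bounds the number of
all critical points of the KKT function in a complex ball, including those that
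carry no mass.

\paragraph{Further questions.}
Our constants depend on $M$, and Lemma~\ref{lem:stein} uses continuous Gaussian
noise. The questions raised in \cite{HSW26} about the unconstrained NPMLE and
about Poisson mixtures are therefore not addressed here.

\section{Perturbation of a distribution with large support}\label{sec:perturb}

The size of the support enters the proof only through the following lemma. It
requires no separation of the support points and no lower bound on their weights.

\begin{lemma}\label{lem:perturb}
Let $G\in\cP(K)$ have more than $m^d$ support points. Then there are
$j\in\{1,\dots,d\}$ and a polynomial $f$ such that $d\nu=f\,dG$ satisfies
\[
 \nu(K)=0,\qquad\|\nu\|_\rho\le4,\qquad\mu_{me_j}(\nu)\ge1.
\]
\end{lemma}

\begin{proof}
Polynomials interpolate arbitrary values at $m^d+1$ support points, and
$f\,dG\ne0$ if $f$ is nonzero at one of them. So the measures $f\,dG$, with $f$ a
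polynomial, form a space of dimension greater than $m^d$. This space contains some
$\nu_0\ne0$ with $\mu_\alpha(\nu_0)=0$ for all $\alpha\in\{0,\dots,m-1\}^d$.

Choose $\gamma$ with $|\mu_\gamma(\nu_0)|=\|\nu_0\|_\rho>0$. Necessarily
$\gamma_j\ge m$ for some $j$. We move this largest moment to the index $me_j$ by
setting
\[
 d\nu_1=\frac{(\theta/\rho)^{\gamma-me_j}}{\mu_\gamma(\nu_0)}\,d\nu_0,
 \qquad\text{so that}\qquad
 \mu_\alpha(\nu_1)=\frac{\mu_{\alpha+\gamma-me_j}(\nu_0)}{\mu_\gamma(\nu_0)}.
\]
Then $\|\nu_1\|_\rho=\mu_{me_j}(\nu_1)=1$, and in particular $|\nu_1(K)|\le1$. By
\eqref{eq:prob-moments}, $\|G\|_\rho=1$ and $|\mu_{me_j}(G)|\le1/2$. Hence
$\nu=2(\nu_1-\nu_1(K)G)$ has the three stated properties.
\end{proof}

\section{Upper bound for the moment estimation error}\label{sec:rate}

The aim of this section is the following bound, which holds simultaneously for
all maximizers.

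\begin{proposition}\label{prop:rate}
$\|\hG-G_\star\|_\rho=\cO(n^{-1/2})$.
\end{proposition}

\subsection{Hermite expansion}

All pointwise estimates will use the envelope
\[
 w(x)=\exp(m+\rho\|x\|_1).
\]
Since $w\ge e^m$, constants and fixed powers of $\rho$ can be absorbed into
$w^C$. The Gaussian moment generating function gives
$\E_\star w^p\le e^{pm}(2e^{p\rho M+p^2m/2})^d$. Thus $w(X)^C=\cO(1)$, and
likewise $w(Z)^C=\cO(1)$.

Put $h_\alpha=\rho^{|\alpha|}H_\alpha/\alpha!$. The generating function and the
identity $\int H_\alpha(x)\varphi(x-\theta)\,dx=\theta^\alpha$ give
\begin{equation}\label{eq:expansion}
 r_\nu=\sum_\alpha\mu_\alpha(\nu)\,h_\alpha,\qquad
 \mu_\alpha(\nu)=\rho^{-|\alpha|}\,
 \E_\star\Big[H_\alpha\frac{r_\nu}{r_\star}\Big].
\end{equation}
As a power series in $z$, the generating function is dominated coefficient by
coefficient by $\exp(\sum_j|x_j|z_j+\|z\|^2/2)$. Evaluating at
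$z=(2\rho,\dots,2\rho)$ gives the first bound in
\begin{equation}\label{eq:hermite}
 |h_\alpha|\le2^{-|\alpha|}w^{2d}\quad\text{for all }\alpha,\qquad
 |H_\alpha|\le\rho^{|\alpha|}w^{2d}\quad\text{for }|\alpha|\le m.
\end{equation}
The second follows because $\alpha!\le m^{|\alpha|}=\rho^{2|\alpha|}$ in that
range.

We have $\partial_jh_\alpha=\rho h_{\alpha-e_j}$, read as zero if $\alpha_j=0$.
For $G\in\cP(K)$, the definition of $r_G$ gives $w^{-d}\le r_G\le w$ and
$|\partial_j^kr_G|\le M^kr_G$. The quotient rule and
$\sum_\alpha2^{-|\alpha|}=2^d$ now yield, for $k\in\{0,1,2\}$,
\begin{equation}\label{eq:ratio}
 \Big|\partial_j^k\frac{h_\alpha}{r_G}\Big|\le2^{-|\alpha|}w^C,\qquad
 \Big|\partial_j^k\frac{r_\nu}{r_G}\Big|\le\|\nu\|_\rho\,w^C.
\end{equation}
These geometric bounds also justify differentiating and averaging the series in
\eqref{eq:expansion} term by term.

\begin{lemma}\label{lem:uniform}
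Let $Y=\cO(1)$ be a fixed function of $(\Theta,Z,Z')$, and let $k\in\{0,1\}$.
Uniformly over $\nu$,
\[
 (\E_n-\E_\star)\Big[Y\,\partial_j^k\frac{r_\nu}{r_\star}\Big]
 =\|\nu\|_\rho\,\cO(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:expansion}, the absolute value of the left-hand side is at most
\[
 \|\nu\|_\rho\sum_\alpha
 \Big|(\E_n-\E_\star)\Big[Y\,\partial_j^k\frac{h_\alpha}{r_\star}\Big]\Big|.
\]
The sum does not involve $\nu$. Its terms are $\cO(2^{-|\alpha|}n^{-1/2})$ with
common constants, by \eqref{eq:ratio} and (R2). Apply (R1).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rate}}

Let $\Delta=\hG-G_\star$, $q=p_{\hG}/p_\star$ and $u=q-1=r_\Delta/r_\star$. Note
that $\|\Delta\|_\rho\le2$ and $\E_\star u=0$. We start from the usual basic
inequality $\E_n\log q\ge0$. Since $\log q\le2(\sqrt q-1)=u-(\sqrt q-1)^2$,
Lemma~\ref{lem:uniform} gives
\[
 \E_n(\sqrt q-1)^2\le\E_nu=\|\Delta\|_\rho\,\cO(n^{-1/2}).
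\]
Let $|\alpha|<m$ and $Y=\rho^{-|\alpha|}H_\alpha(X)$. Then $|Y|\le w(X)^{2d}$ by
\eqref{eq:hermite}, and $q\le w^{d+1}$. By the Cauchy--Schwarz inequality,
\[
 (\E_n[Yu])^2\le\E_n\big[Y^2(\sqrt q+1)^2\big]\,\E_n(\sqrt q-1)^2
 =\|\Delta\|_\rho\,\cO(n^{-1/2}).
\]
By \eqref{eq:expansion} and Lemma~\ref{lem:uniform},
$\mu_\alpha(\Delta)=\E_\star[Yu]=\E_n[Yu]+\cO(n^{-1/2})$. The
arithmetic--geometric mean inequality therefore gives
\[
 |\mu_\alpha(\Delta)|\le\tfrac12\|\Delta\|_\rho+\cO(n^{-1/2}).
\]
There are at most $m^d\le C^m$ such indices, so one error term serves for all of
them. For $|\alpha|\ge m$, the same inequality follows from \eqref{eq:thin} and
$\kappa\le1/2$. Take the maximum over $\alpha$ and rearrange. \qed

\section{Choice of direction in the sample space}\label{sec:direction}

Fix $j\in\{1,\dots,d\}$, write $\vartheta=\Theta\cdot e_j$, and define, using
univariate Hermite polynomials,
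\begin{equation}\label{eq:V}
 V=\rho^{-m}\sum_{k=1}^m\binom mk\vartheta^{m-k}\,
   2^{(k-1)/2}H_{k-1}(Z\cdot e_j).
\end{equation}
This variable does not depend on $Z'$. By \eqref{eq:hermite} and
$|\vartheta|\le\rho$, we have $|V|\le3^mw(Z)^{2d}$, so $V=\cO(1)$.

\begin{lemma}\label{lem:direction}
Uniformly over $G\in\cP(K)$ and finite signed measures $\nu$ on $K$,
\[
 \E_n\Big[V\,\partial_j\frac{r_\nu}{r_G}\Big]
 =\mu_{me_j}(\nu)+\|\nu\|_\rho\big(\eps+\|G-G_\star\|_\rho\big)\,\cO(1).
\]
\end{lemma}

\begin{proof}
Let $u=r_\nu/r_\star$. Then
$u-r_\nu/r_G=(r_\nu/r_G)(r_{G-G_\star}/r_\star)$. By \eqref{eq:ratio} and the
product rule, replacing $r_\nu/r_G$ by $u$ costs
$\|\nu\|_\rho\|G-G_\star\|_\rho\,\cO(1)$. By Lemma~\ref{lem:uniform}, replacing
$\E_n$ by $\E_\star$ then costs $\|\nu\|_\rho\,\cO(n^{-1/2})$. It remains to
compute $\E_\star[V\partial_ju]$.

Every derivative of $u$ grows at most exponentially, so we may use the
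integration by parts formula $\E[H_k(\zeta)g(\zeta)]=\E\,g^{(k)}(\zeta)$ for
$\zeta\sim N(0,1)$. Apply it first with $\zeta=Z\cdot e_j$ and then with
$\zeta=X\cdot e_j-\vartheta$:
\[
 \E_\star\big[2^{(k-1)/2}H_{k-1}(Z\cdot e_j)\,\partial_ju\mid\Theta\big]
 =\E_\star\big[\partial_j^ku\mid\Theta\big]
 =\E_\star\big[H_k(X\cdot e_j-\vartheta)\,u\mid\Theta\big].
\]
Sum over $k$ with the coefficients in \eqref{eq:V}. The addition formula
$H_m(\vartheta+y)=\sum_{k=0}^m\binom mk\vartheta^{m-k}H_k(y)$ and
\eqref{eq:expansion} give
\[
 \E_\star[V\partial_ju]
 =\rho^{-m}\,\E_\star\big[(H_m(X\cdot e_j)-\vartheta^m)\,u\big]
 =\mu_{me_j}(\nu)-\E_\star\big[(\vartheta/\rho)^m u\big].
\]
Since $|\vartheta/\rho|^m\le(M/\rho)^m\le\kappa$, the last term is
$\|\nu\|_\rho\,\cO(\kappa)$ by \eqref{eq:ratio}.
\end{proof}

\section{Proof of the main theorems}\label{sec:proofs}

We begin with the estimate common to both theorems.

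\begin{proof}[Proof of Proposition~\ref{prop:main}]
For each $j$, let $V_i$ be the variable \eqref{eq:V} computed from
$(\Theta_i,Z_i)$, and set
\[
 v=n^{-1/2}(V_1e_j,\dots,V_ne_j),\qquad Q_j=Q(\bX,v).
\]
For a maximizer $\hG$, write $\Delta=\hG-G_\star$ and $G_t=G_\star+t\Delta$. Then
$\|\Delta\|_\rho=\cO(n^{-1/2})$ by Proposition~\ref{prop:rate}, and
\begin{equation}\label{eq:log}
 \log\frac{r_{\hG}}{r_\star}=\int_0^1\frac{r_\Delta}{r_{G_t}}\,dt.
\end{equation}

\emph{Upper bound.} By \eqref{eq:envelope}, \eqref{eq:log} and
Lemma~\ref{lem:direction}, almost surely
\[
 v\cdot\nabla T(\bX)
 =\sqrt n\int_0^1\E_n\Big[V\,\partial_j\frac{r_\Delta}{r_{G_t}}\Big]dt
 =\sqrt n\,\mu_{me_j}(\Delta)+\cO(\eps).
\]
By \eqref{eq:thin},
$\sqrt n\,|\mu_{me_j}(\Delta)|\le\kappa(\sqrt n\,\|\Delta\|_\rho+1)=\cO(\kappa)$.
So $v\cdot\nabla T(\bX)=\cO(\eps)$. Also
$v\cdot\bZ'=\sqrt n\,\E_n[V\,(Z'\cdot e_j)]=\cO(1)$ by (R2), because the summands
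are centered. Lemma~\ref{lem:stein} yields
\begin{equation}\label{eq:upper}
 \E\,Q_j\le C^m\eps\qquad(1\le j\le d).
\end{equation}

\emph{Lower bound.} By \eqref{eq:log} and \eqref{eq:ratio}, the first term on the
right of \eqref{eq:lower} has absolute value at most
$\|\Delta\|_\rho\,\E_n[V^2w^C]=\cO(\eps)$. Taking $\nu=0$ in
Lemma~\ref{lem:lower} shows that $Q_j\ge-\cO(\eps)$ for every $j$.

On the event $\{N_n>m^d\}$, choose a maximizer $\hG$ with more than $m^d$ support
points, and take $j$ and $\nu$ from Lemma~\ref{lem:perturb}. By \eqref{eq:ratio},
$(r_\nu/r_{\hG})^2\le w^{C_1}$ for a constant $C_1=C_1(M,d)$. The deterministic
number $A=\E_\star w^{C_1}$ satisfies $1\le A\le C^m$. Lemma~\ref{lem:direction}
and (R2) give, respectively,
\[
 \E_n\Big[V\,\partial_j\frac{r_\nu}{r_{\hG}}\Big]\ge1-\cO(\eps),\qquad
 \E_n\Big[\Big(\frac{r_\nu}{r_{\hG}}\Big)^2\Big]
 \le\E_nw^{C_1}\le A+\cO(\eps).
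\]
For this $j$, Lemma~\ref{lem:lower} applied to $\nu/A$ gives
$Q_j\ge2/A-1/A-\cO(\eps)$. The bounds on the error terms do not depend on the
choice of $\hG$ or $\nu$. Hence
\[
 \sum_{j=1}^dQ_j\ge\frac1A\,\mathbf 1\{N_n>m^d\}-\cO(\eps).
\]
Take expectations and use \eqref{eq:upper} and $A\le C^m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

By \eqref{eq:prob-moments}, condition \eqref{eq:thin} holds for every
$G_\star\in\cP(K)$ with $\kappa=2\sqrt n\,(M/\rho)^m$.
Proposition~\ref{prop:main} gives, for all $m\ge4M^2$,
\[
 \sup_{G_\star\in\cP(K)}\Prob_{G_\star}(N_n>m^d)
 \le C^m\big(\sqrt n\,m^{-m/2}+n^{-1/2}\big).
\]
Take $m=\lfloor bL_n\rfloor$. Then $C^m=n^{o(1)}$ and $m^m=n^{b+o(1)}$. Since
$b\le2$, the right-hand side is $n^{-(b-1)/2+o(1)}$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

For a finite mixture, the following comparison lets us choose $\kappa$
independently of $n$.

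\begin{lemma}\label{lem:comparison}
Let $G_\star\in\cP_s(K)$ and $\lambda=6sM$, and suppose $\rho\ge\lambda$. For all
$G\in\cP(K)$ and all $\alpha$,
\[
 |\mu_\alpha(G-G_\star)|\le(\lambda/\rho)^{|\alpha|-2sd}\,\|G-G_\star\|_\rho.
\]
\end{lemma}

\begin{proof}
Assume $\Delta=G-G_\star\ne0$. Use the coordinates $y=\theta/\lambda$, which are
bounded on $K$ by $\eta=1/(6s)$, and let
$\|\Delta\|_\lambda=\max_\gamma|\int y^\gamma\,d\Delta|>0$. We claim that every
maximizing index lies in $\{0,\dots,2s\}^d$.

Suppose $\gamma_j>2s$. Let $a_1,\dots,a_s$ be the values of $y_j$ at the atoms of
$G_\star$, repeated if there are fewer than $s$ atoms, and put
$P(y)=\prod_{k=1}^s(y_j-a_k)^2$. The absolute values of the coefficients of
$P-y_j^{2s}$ sum to at most $(1+\eta)^{2s}-1$. The measure $P\,d\Delta=P\,dG$ is
nonnegative, and its mass is at most $(1+\eta)^{2s}\|\Delta\|_\lambda$. For
$\beta=\gamma-2se_j\ne0$ we have $|y^\beta|\le\eta$ on $K$. Therefore
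\begin{align*}
 \Big|\int y^\gamma\,d\Delta\Big|
 &\le\Big|\int y^\beta P\,d\Delta\Big|
    +\Big|\int y^\beta(P-y_j^{2s})\,d\Delta\Big|\\
 &\le\big((1+\eta)^{2s+1}-1\big)\|\Delta\|_\lambda
 \le(e^{1/2}-1)\|\Delta\|_\lambda<\|\Delta\|_\lambda.
\end{align*}
This proves the claim, and so
$\|\Delta\|_\lambda\le(\rho/\lambda)^{2sd}\|\Delta\|_\rho$. Combine this with
$|\mu_\alpha(\Delta)|\le(\lambda/\rho)^{|\alpha|}\|\Delta\|_\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We may assume $m\ge\max\{36M^2s^2,4sd\}$, since otherwise the asserted bound
exceeds one for large enough $C$. Then $\rho\ge\lambda$, and
$|\alpha|-2sd\ge m/2$ whenever $|\alpha|\ge m$. By Lemma~\ref{lem:comparison},
condition \eqref{eq:thin} holds with
\[
 \kappa=(\lambda/\rho)^{m/2}=(36M^2s^2/m)^{m/4}\ge(M/\rho)^m.
\]
Proposition~\ref{prop:main} gives the asserted bound after enlarging $C$. Letting
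$n\to\infty$ and then $m\to\infty$ shows that $N_n=O_{\Prob}(1)$ uniformly over
$\cP_s(K)$.
\end{proof}

\begin{thebibliography}{HSW26}

\bibitem[HSW26]{HSW26}
Y.~Han, Y.~Shen and Y.~Wu.
Self-regularization and structural adaptation of NPMLE for Gaussian mixture
models in all dimensions. arXiv:2610.40566, 2026.

\bibitem[Jia26]{Jia26}
H.~Jiang.
Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures.
arXiv:2610.01088, 2026.

\bibitem[KW56]{KW56}
J.~Kiefer and J.~Wolfowitz.
Consistency of the maximum likelihood estimator in the presence of infinitely
many incidental parameters. \emph{Ann. Math. Statist.}, 27:887--906, 1956.

\bibitem[Lin83]{Lin83}
B.~G. Lindsay.
The geometry of mixture likelihoods: a general theory.
\emph{Ann. Statist.}, 11:86--94, 1983.

\bibitem[MW00]{MW00}
M.~Meyer and M.~Woodroofe.
On the degrees of freedom in shape-restricted regression.
\emph{Ann. Statist.}, 28:1083--1104, 2000.

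\bibitem[PW20]{PW20}
Y.~Polyanskiy and Y.~Wu.
Self-regularizing property of nonparametric maximum likelihood estimator in
mixture models. arXiv:2008.08244, 2020.

\bibitem[SG20]{SG20}
S.~Saha and A.~Guntuboyina.
On the nonparametric maximum likelihood estimator for Gaussian location mixture
densities with application to Gaussian denoising.
\emph{Ann. Statist.}, 48:738--762, 2020.

\bibitem[Ste81]{Ste81}
C.~M. Stein.
Estimation of the mean of a multivariate normal distribution.
\emph{Ann. Statist.}, 9:1135--1151, 1981.

\bibitem[Wan26]{Wan26}
H.~Wang.
Almost-sure uniqueness of the Gaussian location NPMLE. arXiv:2609.23903, 2026.

\bibitem[WY20]{WY20}
Y.~Wu and P.~Yang.
Optimal estimation of Gaussian mixtures via denoised method of moments.
\emph{Ann. Statist.}, 48:1981--2007, 2020.

\bibitem[ZV26]{ZV26}
Y.~Zhang and S.~Volgushev.
Adaptivity of the NPMLE to finitely discrete mixing distributions in
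Gaussian/Poisson mixtures. arXiv:2604.12087, 2026.

\end{thebibliography}
\end{document}
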